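# A Sharp Threshold Between Convergence and Universal Dynamics for a Decentralized Kernel Learning Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Greedy Projected Penalty Method of Koppel, Paternain, Richard and Ribeiro, in which networked agents learn functions in a reproducing kernel Hilbert space (RKHS) and match their neighbors' predictions at their own inputs. The learning problem is strongly convex. Nevertheless, for every continuous vector field that points into a ball, we construct an instance on which the method approximately follows that field, with high probability for small step-sizes. Two agents, the Gaussian kernel and the logistic loss suffice, even when the input densities are within a factor arbitrarily close to one. In particular, the method can cycle forever under diminishing step-sizes.

We also determine exactly when such behavior can be excluded for all kernels, networks, penalties and regularizers. If the input densities differ by a factor of at most $\rho$, and the curvature of the loss is positive and varies by a factor of at most $\chi$, the method converges whenever $(\sqrt\rho-1)(\sqrt\chi-1)\le4$. Above this threshold, every sufficiently large connected network admits both instances of the kind just described and weighted least-squares instances whose expected risk tends to infinity.

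## I. Introduction

We consider a network of agents, each of which fits a kernel model to its own data stream. Such models are expensive to transmit, so Koppel, Paternain, Richard and Ribeiro [1] proposed to exchange predictions instead. An agent sends its newest input to its neighbors, receives their predictions, and takes a stochastic step that reduces its loss and its disagreement at that input. It then compresses its model as in [2]. The case for kernels made in [1] rests on convexity, which is expected to rule out the instabilities of decentralized nonconvex training. The own-sample form of the update is retained in later work on heterogeneous networks [3].

The analysis of [1] treats this update as an unbiased gradient of a penalized risk, and concludes that the iterates converge for arbitrary local distributions. However, an agent differentiates only the penalty terms evaluated at its own inputs. When input distributions differ, the mean update need not be the gradient of anything. We ask how much stability survives.

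To place the question in context, recall that prediction matching is also known as codistillation [4]. Afonin and Karimireddy [5] analyzed it for two agents performing kernel ridge regression, and found degraded or suboptimal limits. Other convergence theories average entire functions [6], work with predictions on a reference measure [7], or exchange random-feature parameters [8]. Charles and Rush [9] observed that federated averaging may define a non-conservative field. The closest mechanism we know is the divergence of off-policy temporal difference learning [10], [11], which likewise combines a partial gradient, function approximation and mismatched sampling. To our knowledge, neither a stability boundary nor the range of possible dynamics has been determined for the method of [1].

In this work we address both. Let $\rho$ bound the ratio of the input densities, and let $\chi$ be the condition number of the loss as a function of the scalar prediction.

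1. If $(\sqrt\rho-1)(\sqrt\chi-1)\le4$, the mean update is strongly monotone in a suitable metric. With diminishing step-sizes, the method converges to its unique rest point (Theorem 1).
2. Otherwise, on all large enough connected networks, there are Gaussian-kernel weighted least-squares instances whose expected risk diverges for all small, non-summable step-sizes (Theorem 2).
3. In the same regime, for any fixed smooth regression loss with that condition number, instances can be built that approximately follow any inward-pointing vector field on a ball, with high probability for small step-sizes. For the logistic loss this holds for every $\rho>1$ and every connected network (Theorem 3).

The last result contradicts the almost sure convergence stated in [1, Corollary 1]. Our instances have finitely supported data, a large penalty and a small, tuned regularizer. They limit what can be proved, and do not describe typical data.

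Several ideas have antecedents. The threshold resembles Strang's condition $(\sqrt a-1)(\sqrt b-1)<2$ for positivity of $AB+BA$, where $A$ and $B$ are positive definite with condition numbers $a$ and $b$ [12]. Realizing a vector field on the neutral modes of a linear system is a technique from parabolic equations [13]. Universality is known for recurrent networks [14] and for learning in matrix games [15]. We also use the flat limit of the Gaussian kernel [16].

Section II states the problem and Section III develops the examples. Section IV contains the main results, and Section V specializes them. The proofs are in the appendices.

## II. Problem Formulation

### A. The Penalty Method and Its Mean Field

Fix a connected undirected graph on $V\ge2$ agents, with neighborhoods $n_i$ and Laplacian $L$. Agent $i$ observes $(x_{i,t},y_{i,t})\sim P_i$, independently over time. Let $\mathcal H$ be an RKHS with kernel $\kappa$, and write $\kappa_x=\kappa(x,\cdot)$. For $f\in\mathcal H^V$ and $\lambda,c>0$, the penalized risk of [1] is

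$$\psi_c(f)=\sum_i\Big(\mathbb E_{P_i}\ell_i(f_i(x),y)+\frac\lambda2\|f_i\|^2+\frac c2\sum_{j\in n_i}\mathbb E_{P_i}(f_i(x)-f_j(x))^2\Big).$$

The method starts at $f_0=0$ and computes

$$\tilde f_{i,t+1}=(1-\eta_t\lambda)f_{i,t}-\eta_t\big[\ell_i'(f_{i,t}(x_{i,t}),y_{i,t})+c(Lf_t)_i(x_{i,t})\big]\kappa_{x_{i,t}},\tag{1}$$

where primes denote derivatives in the prediction. Matching pursuit then returns a combination $f_{i,t+1}$ of kernels at observed inputs, with

$$\|f_{i,t+1}-\tilde f_{i,t+1}\|\le K\eta_t^{3/2}\tag{2}$$

for a fixed constant $K$. This covers both compression budgets used in [1], and we need nothing else about the compression. We write $\tau_t=\sum_{k<t}\eta_k$.

The conditional mean of the step (1) is $-\eta_tF(f_t)$, where

$$F_i(f)=\lambda f_i+\mathbb E_{P_i}\big[\big(\ell_i'(f_i(x),y)+c(Lf)_i(x)\big)\kappa_x\big].\tag{3}$$

The gradient of $\psi_c$ contains the further term $c\sum_{j\in n_i}\mathbb E_{P_j}[(f_i-f_j)(x)\kappa_x]$. If all input distributions agree, omitting this term only halves the penalty, so that $F=\nabla\psi_{c/2}$.

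### B. Heterogeneity and Curvature

The data have *heterogeneity at most* $\rho$ if $P_i(x\in A)\le\rho P_j(x\in A)$ for all $i,j$ and all measurable $A$. If $m\le\ell_i''\le M$, we call $\chi=M/m$ the condition number. The threshold condition is

$$(\sqrt\rho-1)(\sqrt\chi-1)\le4.\tag{4}$$

Our universality result concerns two settings, each with $\rho>1$ and one loss shared by all agents.

* **Logistic setting.** The loss is $\ell(\hat y,y)=\log(1+e^{\hat y})-y\hat y$ with $y\in\{0,1\}$, and $V\ge2$ is arbitrary. Put $\sigma(t)=1/(1+e^{-t})$.
* **Regression setting.** The loss is $\ell(\hat y,y)=g(\hat y-y)$, where $g\in C^2$, $g'(0)=0$, and $g''$ is positive and bounded. The ratio $\chi=\sup g''/\inf g''$, possibly infinite, violates (4), and $V$ is sufficiently large in terms of $g$ and $\rho$. Put $\sigma=g'$.

In both settings $\sigma$ is $C^1$, Lipschitz, strictly increasing and not a polynomial.

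A *$\delta$-solution* of a vector field $\Psi$ is an absolutely continuous curve $u$, on a bounded or unbounded interval starting at $0$, such that $u(0)=0$ and $|\dot u-\Psi(u)|\le\delta$ almost everywhere.

## III. Development of the Examples

We first find a linear mode that the penalty destabilizes. We then take $n$ copies of this mode, neutralize them with the regularizer, and steer them with rare samples. Finally, we embed the resulting system in the Gaussian RKHS.

### A. An Unstable Linear Mode

Let $\mathbf 1^\perp=\{z\in\mathbb R^V:\sum_iz_i=0\}$ and $0<m<M$. A *seed* is a finitely supported random triple $(p,h,z)\in[1,\rho]^V\times\{m,M\}^V\times\mathbf 1^\perp$ whose law is invariant under permutations of the agents and satisfies

$$\mathbb E[p_1h_1]\,\mathbb E[p_1z_1^2]<\mathbb E[p_1z_1]\,\mathbb E[p_1h_1z_1].\tag{5}$$

Here $p_i$ and $h_i$ represent the sampling weight and loss curvature of agent $i$ at the feature $\phi=(1,z)\in\mathcal W:=\mathbb R\oplus\mathbf 1^\perp$. Set $e_0=(1,0)\in\mathcal W$, and define an operator $J$ on $\mathcal W^V$ by

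$$(Jv)_i=H_iv_i+cS_i(Lv)_i,\qquad S_i=\mathbb E[p_i\phi\phi^T],\quad H_i=\mathbb E[p_ih_i\phi\phi^T].\tag{6}$$

Inequality (5) will give $J$ a negative eigenvalue for large $c$.

### B. Linear and Nonlinear Units

A *unit* $q$ has a weight $\pi_q>0$, multipliers $p_q\in[1,\rho]^V$, offsets $\beta_q\in\mathbb R^V$ and a nonzero feature $\phi_q\in\mathbb R^d$. It is declared either linear or nonlinear. For $v\in(\mathbb R^d)^V$, define

$$T_{q,i}(v)=\pi_qp_{q,i}\big[\sigma_{q,i}(\langle v_i,\phi_q\rangle)+c\langle(Lv)_i,\phi_q\rangle\big]\phi_q,$$

where $\sigma_{q,i}(t)=\sigma'(\beta_{q,i})t$ for a linear unit and $\sigma_{q,i}(t)=\sigma(\beta_{q,i}+t)$ for a nonlinear one. A finite list of units and a number $\omega>0$ define the field

$$G(v)=\omega v+\sum_qT_q(v).\tag{7}$$

The list is *balanced* if, for each real $\beta$, the sum of $\pi_qp_{q,i}$ over linear units with $\beta_{q,i}=\beta$ does not depend on $i$. In the logistic setting we also require that no offset $\beta_{q,i}$ depend on $i$.

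### C. Embedding in the Gaussian RKHS

From a balanced list we build an instance with inputs $x=(\xi,x')\in\mathbb R\times\mathbb R^d$ and kernel $\kappa(x,\tilde x)=e^{-|x-\tilde x|^2/2}$. It depends on small parameters $\pi_0,s_0,s>0$, chosen in that order.

The coordinate $\xi$ takes finitely many values in $[0,s_0]$, called *sites*. Each site has a level $w^*(\xi)$, and each unit has a site $\xi_q$ and labels $y_{q,i}$.

* In the regression setting there is one site, of level $0$, and $y_{q,i}=-\beta_{q,i}$.
* In the logistic setting there is one site for each distinct offset, with that offset as its level. Each unit is placed at the site of its offset, and $y_{q,i}=0$.

In both cases,

$$\ell'(w^*(\xi_q)+t,y_{q,i})=\sigma(\beta_{q,i}+t).\tag{8}$$

For a linear unit, $P_i$ puts mass $\pi_0\pi_qp_{q,i}/2$ at each of the inputs $(\xi_q,\pm s^2\phi_q)$. For a nonlinear unit, it puts mass $s^2\pi_0\pi_qp_{q,i}$ at $(\xi_q,s\phi_q)$. These samples carry the label $y_{q,i}$. The remaining mass is divided equally among the *anchors* $(\xi,0)$. We set $\lambda=\pi_0\omega s^4$.

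Each anchor has a two-point label law, common to all agents and independent of $s_0$ and $s$. By balance, as $s\to0$, the mass of site $\xi$ and its conditional mean loss have limits $\nu_\xi$ and $\bar\ell_\xi(\cdot)$ that do not depend on the agent. We choose the anchor laws so that

$$\bar\ell_\xi'(w^*(\xi))=0.\tag{9}$$

This is possible for small $\pi_0$, because $\ell'(w^*(\xi),y)$ takes both signs as $y$ varies.

The anchor masses of different agents differ by $O(s^2)$, so the heterogeneity is at most $\rho$ for small $s$. In the logistic setting, all agents have the same conditional law of $y$ given $x$.

## IV. Convergence Analysis

We begin with the stable regime, for which we use the following conditions.

**Assumption 1.** The kernel is continuous on a compact domain in Euclidean space, and $\kappa(x,x)\le X^2$.

**Assumption 2.** The losses are twice differentiable in the prediction, $0\le m\le\ell_i''\le M<\infty$, and $\sup_y|\ell_i'(0,y)|<\infty$.

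**Assumption 3.** The heterogeneity is at most $\rho<\infty$.

**Proposition 1.** *Let Assumptions 1–3 hold. Suppose that (4) holds either with $\chi=M/m$ and $m>0$, or with $\chi=\rho(1+2MX^2/\lambda)$. Then there is $a>0$ such that $Q=aI+cL$ satisfies*

$$\langle F(f)-F(f'),Q(f-f')\rangle\ge\tfrac\lambda2\langle f-f',Q(f-f')\rangle\qquad\text{for all }f,f'\in\mathcal H^V.$$

**Theorem 1.** *Under the hypotheses of Proposition 1, $F$ has a unique zero $f^\circ$. If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $f_t\to f^\circ$ almost surely. For sufficiently small constant step-size $\eta$, we have $\limsup_t\mathbb E\|f_t-f^\circ\|^2=O(\eta)$.*

*Proof:* See Appendix A for both results. ∎

We do not claim that $f^\circ$ minimizes $\psi_c$. The first choice of $\chi$ gives a condition that involves neither the kernel, the graph, $c$ nor $\lambda$. The next two lemmas show that it cannot be weakened.

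**Lemma 1.** *Let $\rho>1$ and $0<m<M$.*

*(a) If $\chi=M/m$ violates (4), seeds exist for all sufficiently large $V$.*

*(b) For every $V\ge2$ and all sufficiently large $M/m$, there is a seed with $h_1=\dots=h_V$.*

**Lemma 2.** *Fix a seed and a connected graph. For large $c$, the operator $J$ has a simple eigenvalue $-\omega<0$, and its other eigenvalues have positive real parts. The associated right and left eigenvectors $r,l$ can be normalized so that $\langle l,r\rangle=1$ and, as $c\to\infty$,*

$$r_i\to e_0,\qquad c(Lr)_i\to\zeta_i,\qquad l_i\to l_i^\infty$$

*for some $\zeta_i,l_i^\infty\in\mathcal W$. Moreover, $\bar l=\rho l_1^\infty+\sum_{i>1}l_i^\infty$ and $e_0$ are linearly independent.*

*Proof:* See Appendix B for both lemmas. ∎

**Theorem 2.** *Let $\rho>1$ and $1<\chi<\infty$ violate (4). On every connected graph with $V\ge V_0(\rho,\chi)$ there is an instance with the Gaussian kernel, $\lambda,c>0$, finitely supported data of heterogeneity at most $\rho$, and loss*

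$$\ell(\hat y,y)=\tfrac12h(y)(\hat y-b(y))^2,\qquad h(y)\in\{1,\chi\},$$

*with the following property. For some $C>0$ and all step-sizes with $\sup_t\eta_t$ small enough,*

$$\mathbb E\sum_i\mathbb E_{P_i}\ell(f_{i,t}(x),y)\ge C^{-1}e^{\lambda\tau_t}-C.$$

*Proof:* See Appendix C. ∎

We turn to bounded dynamics. For the rest of this section, work in the logistic or the regression setting, on any connected graph of the permitted size. Let $\Psi$ be a continuous vector field on the closed unit ball $B\subset\mathbb R^n$, with $\langle\Psi(u),u\rangle<0$ for $|u|=1$. Fix $\delta>0$ and put $d=nV$.

**Proposition 2.** *There are $c,\omega,\vartheta_1,\delta_1,R>0$, a balanced list of units, and vectors $\phi^1,\dots,\phi^n\in\mathbb R^d$ with the following property. Every $\delta_1$-solution $v$ of $-G$ satisfies $|v|\le R$, and there is a $\delta$-solution $u$ of $\Psi$ such that*

$$\big|(\langle v_i(\tau),\phi^k\rangle)_{k=1}^n-u(\vartheta_1\tau)\big|\le\delta/2\qquad\text{for all }i,\tau.$$

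*Proof:* See Appendix D. ∎

For test inputs $x^0,\dots,x^n$, define the readout $U(f_i)=(f_i(x^k)-f_i(x^0))_{k=1}^n$.

**Proposition 3.** *For this list, the parameters of Section III-C, the test inputs, and constants $\vartheta,\delta_2,R_2>0$ can be chosen as follows. Every $\delta_2$-solution $f$ of $-F$ satisfies $\|f\|\le R_2$, and there is a $\delta$-solution $u$ of $\Psi$ with $|U(f_i(\tau))-u(\vartheta\tau)|\le3\delta/4$ for all $i,\tau$.*

*Proof:* See Appendix E. ∎

Our main result transfers this to the stochastic, compressed iterates.

**Theorem 3.** *In either setting, for every $\Psi$ and $\delta$ as above, there is an instance with the Gaussian kernel on $\mathbb R^{nV+1}$, $\lambda,c>0$, and finitely supported data of heterogeneity at most $\rho$, together with test inputs and constants $\vartheta,\bar\eta,C>0$, such that the following holds.*

*Let $\mathcal E_T$ be the event that $\|f_t\|\le C$ for $t\le T$ and that some $\delta$-solution $u$ of $\Psi$ satisfies*

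$$|U(f_{i,t})-u(\vartheta\tau_t)|\le\delta\qquad\text{for all agents }i\text{ and all }t\le T.$$

*(a) If $\sum_t\eta_t^2\le\bar\eta$, then $\mathbb P(\mathcal E_\infty)\ge1-\delta$.*

*(b) If $\eta_t=\eta\le\bar\eta$, then $\mathbb P(\mathcal E_T)\ge1-CTe^{-1/(C\eta)}$.*

*In the logistic setting, all agents have the same conditional label law.*

*Proof:* See Appendix F. ∎

Theorem 3 concerns the learned functions at the test inputs. Unlike Theorem 2, it does not assert a large excess risk.

**Remark 1.** The omitted gradient term is the only cause of these phenomena. Suppose each agent $j$ sends $f_{j,t}(x_{j,t})$ along with $x_{j,t}$, and agent $i$ also subtracts $\eta_tc\sum_{j\in n_i}(f_{i,t}-f_{j,t})(x_{j,t})\kappa_{x_{j,t}}$ in (1). The mean field is then $\nabla\psi_c$. The proof of Theorem 1, with $Q=I$, gives convergence to the minimizer of $\psi_c$ under Assumptions 1 and 2 alone. The price is that dictionaries must admit the neighbors' inputs.

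## V. Examples

### A. Kernel Logistic Regression

**Corollary 1.** *For every $\rho>1$ and $\delta>0$ there is a two-agent logistic regression instance, with the Gaussian kernel on $\mathbb R^5$, a common conditional label law and heterogeneity at most $\rho$, with the following property. If $\sum\eta_t=\infty$ and $\sum\eta_t^2$ is small enough, then with probability at least $1-\delta$ the iterates are bounded and neither agent's sequence converges.*

*Proof:* Let $o=(1/4,0)$, let $\perp$ denote rotation by a right angle, and put

$$\Psi(u)=(u-o)^\perp+\big(\tfrac1{16}-|u-o|^2\big)(u-o).$$

On the unit circle, $\langle\Psi(u),u\rangle\le\frac14-\frac12\cdot\frac34<0$. The origin lies on the attracting cycle $|u-o|=1/4$. For small $\delta$, every $\delta$-solution stays in the annulus $1/5\le|u-o|\le3/10$ and turns about $o$ with angular speed at least $1/2$. Apply Theorem 3(a). ∎

One may take $\eta_t=1/(t+t_0)$ with $t_0$ large, and budget $\eta_t^2$. Corollary 1 of [1] additionally confines the iterates to a Hilbert ball. This ensures the second-moment assumption made there, and for a large radius it has no effect on our event. The other assumptions of [1] hold as well, so its conclusion fails.

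Theorem 1 still protects the logistic loss when the heterogeneity is small relative to the regularizer. With $X=1$, $M=1/4$ and $\lambda=10^{-6}$, it applies for $\rho\le1.01$. In the experiments of [1], all agents sample one data set, which corresponds to $\rho=1$.

### B. Kernel Regression

For the square loss $\chi=1$, so every finite heterogeneity is stable. For $\chi=9$, stability is guaranteed exactly up to $\rho=9$.

## VI. Conclusion

Strong convexity does not by itself stabilize agents that match predictions at their own inputs. A guarantee valid for all kernels, networks, penalties and regularizers holds exactly when $(\sqrt\rho-1)(\sqrt\chi-1)\le4$. Beyond this boundary, large networks can approximately follow any inward-pointing field on a ball, and for the logistic loss two agents suffice. We have not determined the exact boundary for a fixed number of agents or a fixed regularizer.

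## Appendix A: Proofs of Proposition 1 and Theorem 1

Suppose first that $m>0$ and $\chi=M/m$. Put $\sqrt a=(\sqrt m+\sqrt M)/2$ and $b=(\sqrt a+\sqrt m)^2$. Condition (4) is equivalent to $\rho(\sqrt a-\sqrt m)^2\le b$. We claim that

$$p(hd+z)(ad+z)\ge b\,dz\qquad\text{for all }p\in[1,\rho],\ h\in[m,M],\ d,z\in\mathbb R.\tag{10}$$

Indeed,

$$(hd+z)(ad+z)=(\sqrt{ah}\,d\mp z)^2+(\sqrt a\pm\sqrt h)^2dz.$$

If $dz\ge0$, use the upper signs and $p\ge1$. If $dz<0$, use the lower signs and $p(\sqrt a-\sqrt h)^2\le\rho(\sqrt a-\sqrt m)^2\le b$.

Let $\nu$ be the measure whose density is the minimum of the input densities. It has mass at most one, and agent $i$ has input law $p_i\nu$ with $p_i\in[1,\rho]$. Put $d=f-f'$ and $z=cLd$. Conditional on $x$, the mean difference of the two loss derivatives of agent $i$ is $h_i(x)d_i(x)$, with $h_i(x)\in[m,M]$. Hence

$$\langle F(f)-F(f'),Qd\rangle=\lambda\langle d,Qd\rangle+\int\sum_ip_i(h_id_i+z_i)(ad_i+z_i)\,\mathrm d\nu.$$

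By (10), the integrand is at least $bc\,d(x)^TLd(x)\ge0$.

For the second choice of $\chi$, let $\Lambda=\lambda/(2X^2)$. For any $a>0$ we have $d(x)^TQd(x)\le X^2\langle d,Qd\rangle$, so

$$\tfrac\lambda2\langle d,Qd\rangle\ge\Lambda\int\sum_id_i(ad_i+z_i)\,\mathrm d\nu.$$

Spending half of the regularizer in this way replaces $h_i$ by $h_i+\Lambda/p_i\in[\Lambda/\rho,M+\Lambda]$. Apply (10) on that interval. This proves Proposition 1.

The field $F$ is Lipschitz. Therefore $f\mapsto f-\eta F(f)$ is a contraction for small $\eta$ in the equivalent norm $\|f\|_Q^2=\langle f,Qf\rangle$, and $F$ has a unique zero.

Let $\Delta_t=\|f_t-f^\circ\|_Q^2$, and let $\mathbb E_t$ denote expectation given the past. The stochastic direction in (1) has squared norm at most $C(1+\Delta_t)$, so

$$\mathbb E_t\|\tilde f_{t+1}-f^\circ\|_Q^2\le(1-\lambda\eta_t+C\eta_t^2)\Delta_t+C\eta_t^2.$$

Use (2) and $\|x+y\|^2\le(1+\theta)\|x\|^2+(1+\theta^{-1})\|y\|^2$ with $\theta=\lambda\eta_t/4$. For small $\eta_t$,

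$$\mathbb E_t\Delta_{t+1}\le(1-\lambda\eta_t/2)\Delta_t+C'\eta_t^2.$$

This gives the constant step-size bound. For diminishing steps, $\Delta_t+C'\sum_{k\ge t}\eta_k^2$ is eventually a nonnegative supermartingale. Thus $\Delta_t$ converges and $\sum\eta_t\Delta_t<\infty$ almost surely, so the limit is zero. ∎

## Appendix B: Proofs of Lemmas 1 and 2

**Lemma 1.** Inequality (5) is homogeneous in $h$, so take $m=1$ and $M=k^2$.

For (a), let $\alpha=(1+k)/2$. The hypothesis reads $\sqrt\rho(\alpha-1)>\alpha+1$. Let a scalar triple $(p,h,z)$ take the values

$$(1,1,\alpha),\qquad(\rho,1,-\alpha),\qquad(\rho,k^2,-\alpha k)$$

with probabilities proportional to the positive numbers

$$q_1=q_2+kq_3,\qquad q_2=k[\rho k(\alpha-1)-(\alpha+1)],\qquad q_3=\alpha+1+\rho(\alpha-1).$$

The corresponding values of $p(h+z)$ are $\alpha+1$, $-\rho(\alpha-1)$ and $\rho k(\alpha-1)$. Substitution gives $\mathbb Ez=0$ and $\mathbb E[p(h+z)z]=0$. Consequently,

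$$\alpha^2\,\mathbb E[p(h+z)]=\mathbb E[p(h+z)(\alpha^2+z)]=\frac{\alpha q_1[(\alpha+1)^2-\rho(\alpha-1)^2]}{q_1+q_2+q_3}<0.$$

So $\mathbb E[phz]=-\mathbb E[pz^2]$ and $\mathbb E[ph]<-\mathbb E[pz]$, which is (5) for the scalar triple. Take $V$ independent copies, and subtract the average of the $z$-coordinates from each of them. This average tends to zero in $L^2$, so (5) persists for large $V$.

For (b), draw $\theta\in\{1,k\}$ with probabilities proportional to $k^2$ and $1$, and set every $h_i=\theta^2$. Choose an ordered pair of distinct agents $(j,j')$ uniformly. Set $z_j=\theta$, $z_{j'}=-\theta$ and $p_j=\rho$. All other entries of $z$ are $0$, and all other entries of $p$ are $1$. Then (5) becomes

$$(\rho+V-1)(\rho+1)<(\rho-1)^2\frac{\mathbb E\theta\,\mathbb E\theta^3}{(\mathbb E\theta^2)^2}=(\rho-1)^2\frac{(k+1)^2}{4k},$$

which holds for large $k$. ∎

**Lemma 2.** By (5), $\mathbb E[p_1z_1]\ne0$. The span of the values of $\phi$ is permutation invariant. It contains $\mathbb E\phi=e_0$ and a nonzero vector of $\mathbf 1^\perp$, so it equals $\mathcal W$. Thus every $S_i$ is positive definite. Put $\bar S=\sum_iS_i^{-1}$.

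The operator $(Dv)_i=S_i(Lv)_i$ is self-adjoint and positive semidefinite for the inner product $\sum_i\langle v_i,S_i^{-1}v_i'\rangle$. Its kernel is the consensus subspace, which we identify with $\mathcal W$. The orthogonal projection onto it is $\Pi_0v=\bar S^{-1}\sum_iS_i^{-1}v_i$. The compression of $J$ to this kernel is

$$J_0=\bar S^{-1}\sum_iS_i^{-1}H_i.$$

By the Schur complement formula, $(J-x)^{-1}\to(J_0-x)^{-1}\Pi_0$ as $c\to\infty$, locally uniformly for complex $x$ outside the spectrum of $J_0$. Hence $V$ eigenvalues of $J$ tend to those of $J_0$, and the associated total spectral projections converge. Since $J/c\to D$, the real parts of the remaining $V^2-V$ eigenvalues tend to $+\infty$.

Both $\bar S$ and $J_0$ commute with permutations. Each therefore acts as one scalar on $\mathbb Re_0$ and as another on $\mathbf 1^\perp$. Put

$$\theta=-\mathbb E[p_1h_1z_1]/\mathbb E[p_1z_1^2],\qquad\mu=\mathbb E[p_1(h_1+\theta z_1)].$$

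Inequality (5) says that $\mu<0$. The vector $\mathbb E[p_i(h_i+\theta z_i)z]\in\mathbf 1^\perp$ has zero $i$-th coordinate, and its other coordinates are equal, so it vanishes.

Define $\zeta_i\in\mathbf 1^\perp$ by $\langle\zeta_i,z\rangle=\theta z_i$ for all $z\in\mathbf 1^\perp$. Then $\sum_i\zeta_i=0$ and

$$H_ie_0+S_i\zeta_i=\mu e_0.$$

Multiplying by $S_i^{-1}$ and summing gives $J_0e_0=\mu e_0$. The other scalar of $J_0$ is positive, because $\operatorname{tr}(\bar SJ_0)=\sum_i\operatorname{tr}(S_i^{-1}H_i)>0$. This proves the spectral claim. The eigenvalue near $\mu$ is real because it is the only one there.

Convergence of its spectral projection gives $r_i\to e_0$ and $l_i\to l_i^\infty=S_i^{-1}\bar S^{-1}e_0$. Also,

$$c(Lr)_i=-S_i^{-1}(\omega+H_i)r_i\to\zeta_i.$$

Finally, $\bar l=e_0+(\rho-1)l_1^\infty$, and $l_1^\infty$ is a nonzero multiple of $S_1^{-1}e_0$. This vector is not parallel to $e_0$, because $S_1e_0=(\mathbb Ep_1,\mathbb E[p_1z])$ is not. ∎

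## Appendix C: Proof of Theorem 2

Take a seed with $(m,M)=(1,\chi)$, and fix $c$ as in Lemma 2. Agent $i$ draws from the seed law reweighted by $p_i/\mathbb Ep_1$, and observes $x=\pm s\phi\in\mathcal W$ with a fair sign. Its label encodes the curvature $h_i$ and a target $b_i(x)$ chosen below. The heterogeneity is at most $\rho$, and

$$F(f)=\lambda f+A_sf-g,\qquad g_i=\mathbb E_{P_i}[h_ib_i(x)\kappa_x],$$

where $A_s$ is linear, has finite rank, and does not depend on the targets.

The operator $A_s$ preserves odd functions. On them, $\kappa_x$ may be replaced by its odd part. The odd part of $\kappa_{s\phi}$ is $s\iota(\phi)+O(s^3)$, where $\iota(\phi)(x)=\langle\phi,x\rangle e^{-|x|^2/2}$ defines an isometry of $\mathcal W$ into $\mathcal H$. Hence $(\mathbb Ep_1)s^{-2}A_s\to J\oplus0$ in operator norm on odd functions. For small $s$, it follows that $A_s$ has a real negative eigenvalue. Define $\lambda$ by calling this eigenvalue $-2\lambda$.

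Let $l\ne0$ be a corresponding eigenvector of the adjoint of $A_s$. Its components are combinations of kernels at support points, so they cannot all vanish on the support. Choose $b_i(x)=l_i(x)$. Then $b_0=\langle l,g\rangle>0$. For $Y_t=\mathbb E\langle l,f_t\rangle$ and small step-sizes,

$$Y_{t+1}\ge(1+\lambda\eta_t)Y_t+\eta_tb_0-\|l\|\sqrt VK\eta_t^{3/2}\ge(1+\lambda\eta_t)Y_t+\eta_tb_0/2.$$

Since $Y_0=0$, we obtain $Y_t\ge\frac{b_0}{2\lambda}(e^{\lambda\tau_t/2}-1)$.

Finally, $\langle l,f\rangle$ is a fixed linear combination of predictions at support points. The risk of $f$ is therefore at least $C^{-1}\langle l,f\rangle^2-C$, and Jensen's inequality completes the proof. ∎

## Appendix D: Proof of Proposition 2

Decrease $\delta$ so that $\langle\Psi(u),u\rangle<-\delta$ on the unit sphere. Lemma 1 provides a seed whose two curvatures are values of $\sigma'$. We use part (b) in the logistic setting and part (a) in the regression setting. Fix one offset for each of the two curvatures, and identify $\mathbb R^d$ with $\mathcal W\otimes\mathbb R^n$.

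*Nonlinear units.* By Lemma 2, there are $e,e'\in\mathcal W$ with

$$\langle e_0,e\rangle=\langle\bar l,e'\rangle=1,\qquad\langle e_0,e'\rangle=\langle\bar l,e\rangle=0.$$

Consider a nonlinear unit of weight one, with multipliers $\bar p=(\rho,1,\dots,1)$, common offset $\beta$, and feature $e\otimes a+e'\otimes b$, where $a,b\in\mathbb R^n$. As $c\to\infty$, the field $(l^T\otimes I)T_q(r\otimes u)$ converges uniformly on $B$ to

$$\sum_i\bar p_i\big[\sigma(\beta+\langle a,u\rangle)+\langle\zeta_i,e\rangle\langle a,u\rangle+\langle\zeta_i,e'\rangle\langle b,u\rangle\big]\big(\langle l_i^\infty,e\rangle a+\langle l_i^\infty,e'\rangle b\big).$$

The matrices $aa^T$, $bb^T$ and $ab^T+ba^T$ are symmetric. The limit therefore equals

$$b\big[\sigma(\beta+\langle a,u\rangle)+\gamma\langle a,u\rangle\big]+N_{a,b}u,\tag{11}$$

where $N_{a,b}$ is symmetric and the scalar $\gamma$ does not depend on $a,b,\beta$.

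We use the theorem of [17]: if $\tilde\sigma$ is continuous and not a polynomial, then the functions $\tilde\sigma(\beta+\langle a,u\rangle)$ span a dense subspace of $C(B)$. Take $\tilde\sigma(t)=\sigma(t)+\gamma t$. These functions differ from the brackets in (11) by constants, and the brackets with $a=0$ span the constants.

Hence there are finitely many such units, all with $b\ne0$, and a symmetric matrix $N$ such that the sum of the fields (11) is within $\delta/4$ of $Nu-\Psi(u)$ on $B$. Let $G^1$ be the sum of the corresponding terms $T_q$. Fix $c$ so large that $|\langle r_i,e_0\rangle-1|\le\delta/4$ for all $i$ and

$$|Nu-(l^T\otimes I)G^1(r\otimes u)-\Psi(u)|\le\delta/2\qquad\text{on }B.\tag{12}$$

Take $\omega$ from Lemma 2, and give each nonlinear unit the small weight $\vartheta_1$.

*Linear units.* For small $\vartheta_1$, write $I+\vartheta_1N/\omega=\sum_{k=1}^ng_kg_k^T$ with $g_k\ne0$. For each $k$ and each value $(p,h,z)$ of the seed, add a linear unit. Its weight is the probability of that value, its multipliers are $p$, its offsets satisfy $\sigma'(\beta_i)=h_i$, and its feature is $(1,z)\otimes g_k$. The list is balanced by permutation invariance, and

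$$G(v)=\omega v+\big(J\otimes(I+\vartheta_1N/\omega)\big)v+\vartheta_1G^1(v).$$

*Dynamics.* Put $\delta_1=\vartheta_1^2$. Decompose a $\delta_1$-solution as $v=r\otimes\bar u+v^\perp$, where $\bar u=(l^T\otimes I)v$. As long as $|\bar u|\le1$ and $|v^\perp|\le1$,

$$\dot v^\perp=-((\omega+J)\otimes I)v^\perp+O(\vartheta_1),$$

$$\dot{\bar u}=\vartheta_1\big[N\bar u-(l^T\otimes I)G^1(r\otimes\bar u)+O(|v^\perp|+\vartheta_1)\big].$$

The implied constants do not depend on $\vartheta_1$ or on time. By Lemma 2, the linear part of the first equation is exponentially stable on the kernel of $l^T\otimes I$. Thus $|v^\perp|=O(\vartheta_1)$.

For small $\vartheta_1$, (12) shows that $u(\tau)=\bar u(\tau/\vartheta_1)$ is a $\delta$-solution of $\Psi$. It cannot reach the unit sphere, because $|u|$ decreases near the sphere. Neither provisional bound is attained, so both hold throughout and $v$ is bounded.

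Finally, let $\phi^k$ be the tensor product of $e_0$ with the $k$-th basis vector. Then $(\langle v_i,\phi^k\rangle)_k=\langle r_i,e_0\rangle\bar u+O(\vartheta_1)$, which is within $\delta/2$ of $\bar u$. ∎

## Appendix E: Proof of Proposition 3

Let $\Gamma(\xi,\tilde\xi)=e^{-(\xi-\tilde\xi)^2/2}$. On the sites, $\Gamma$ is a positive definite matrix with entries $1+O(s_0^2)$. The expansion

$$\kappa(x,\tilde x)=\Gamma(\xi,\tilde\xi)\,e^{-(|x'|^2+|\tilde x'|^2)/2}\sum_{k\ge0}\frac{\langle x',\tilde x'\rangle^k}{k!}$$

splits $\mathcal H$ into orthogonal subspaces indexed by $k$. Let $\Pi$ project onto those with $k\ge2$, so that $\|\Pi\kappa_x\|\le|x'|^2$. At each site define

$$w_i(\xi)=f_i(\xi,0),\qquad v_i(\xi)=s\nabla_{x'}f_i(\xi,0).$$

Then

$$f_i(\xi,x')=e^{-|x'|^2/2}\big[w_i(\xi)+\langle v_i(\xi),x'\rangle/s\big]+\langle\Pi f_i,\kappa_x\rangle.\tag{13}$$

Introduce the function

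$$\Phi(w)=\sum_\xi\nu_\xi\Big[\sum_i\bar\ell_\xi(w_i(\xi))+\frac c2w(\xi)^TLw(\xi)\Big].$$

It is strictly convex and independent of $s_0$ and $s$. By (9), it is minimized when every $w_i$ equals $w^*$, so its sublevel sets are compact.

Put $\delta_2=s^4$. Follow a $\delta_2$-solution of $-F$ as long as

$$\Phi(w)\le\Phi(0)+1,\qquad\max_\xi|v(\xi)|\le R+1,\qquad\|\Pi f\|\le1/s.\tag{14}$$

We show that none of these bounds is attained. All estimates $O(\cdot)$ and $o(1)$ below are uniform in time and in $s_0\le1$, and $o(1)$ refers to $s\to0$. By (13),

$$\begin{aligned}f_i(\xi_q,\pm s^2\phi_q)&=w_i(\xi_q)\pm s\langle v_i(\xi_q),\phi_q\rangle+O(s^3),\\ f_i(\xi_q,s\phi_q)&=w_i(\xi_q)+\langle v_i(\xi_q),\phi_q\rangle+O(s).\end{aligned}\tag{15}$$

In particular, the scalar factors multiplying $\kappa_x$ in (3) are bounded.

*Higher-order terms.* Linear units have $\|\Pi\kappa_x\|=O(s^4)$. Nonlinear units have mass $O(s^2)$ and $\|\Pi\kappa_x\|=O(s^2)$. Anchors have $\Pi\kappa_x=0$. Thus $\Pi\dot f=-\lambda\Pi f+O(s^4)$, and since $\lambda=\pi_0\omega s^4$, we get $\|\Pi f\|=O(1)$.

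*Levels.* Evaluating (3) at the anchors gives $\dot w=-(I\otimes\Gamma)\nabla\Phi(w)+O(s)$. Therefore

$$\frac{d}{d\tau}\Phi(w)\le-\lambda_{\min}(\Gamma)|\nabla\Phi(w)|^2+O(s).$$

Fix $s_0$ and $\delta'>0$. Choose $\epsilon\in(0,1/2)$ so that the set $\{\Phi\le\min\Phi+\epsilon\}$ lies within $\delta'$ of the minimizer. For small $s$, $\Phi$ decreases outside this set at a rate bounded away from zero. So the first bound in (14) is not attained. Moreover, $|w_i-w^*|\le\delta'$ after a time $\tau^*$ that does not depend on $s$.

*Slopes.* Take the $x'$-gradient of (3) at $(\xi,0)$ and multiply by $s$. This replaces $\kappa_{\tilde x}$ by $s\Gamma(\xi,\tilde\xi)e^{-|\tilde x'|^2/2}\tilde x'$, and the forcing contributes $O(s^5)$. Anchors contribute nothing.

The two points of a linear unit enter with opposite signs. By (15) and the continuity of $\sigma'$, half the difference of their scalar factors is

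$$s\big[\ell''(w_i(\xi_q),y_{q,i})\langle v_i(\xi_q),\phi_q\rangle+c\langle(Lv(\xi_q))_i,\phi_q\rangle\big]+o(s).$$

Both kinds of unit therefore enter with the prefactor $\pi_0s^4$. In the slow time $\tau'=\pi_0s^4\tau$, (8) and (15) give

$$\frac{dv(\xi)}{d\tau'}=-\omega v(\xi)-\sum_q\Gamma(\xi,\xi_q)T_q^w(v(\xi_q))+o(1).\tag{16}$$

Here $T_q^w$ is $T_q$ with $\beta_{q,i}$ replaced by $\beta_{q,i}+w_i(\xi_q)-w^*(\xi_q)$.

Fix a site $\xi^0$ and write $v=v(\xi^0)$. Subtracting two instances of (16) shows that $v(\xi)-v=O(s_0^2)+o(1)$, because these differences start at zero and are damped at rate $\omega$.

Choose $s_0$ and $\delta'$ small, and then $s$ small. By uniform continuity on the region (14), the error $e=dv/d\tau'+G(v)$ has norm at most $\delta_1/2$ after time $\tau^*$. Before that time it is bounded, on a slow-time interval of length $\pi_0s^4\tau^*$, which tends to zero with $s$.

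Subtract from $v$ the running integral of $e$ over this initial interval. Since $G$ is Lipschitz, the result is a $\delta_1$-solution $\bar v$ of $-G$ for small $s$, and $\sup|v-\bar v|\to0$. Proposition 2 gives $|\bar v|\le R$, so the second bound in (14) is not attained either.

Thus (14) holds throughout. Since $\dot f=-\lambda f+O(1)$, the norm of $f$ is bounded by a constant $R_2$. Take $x^0=(\xi^0,0)$ and $x^k=(\xi^0,s\phi^k)$. By (13), $U(f_i)=(\langle v_i,\phi^k\rangle)_k+O(s)$. Proposition 2 now gives the claim, with $\vartheta=\vartheta_1\pi_0s^4$. ∎

## Appendix F: Proof of Theorem 3

Use the instance of Proposition 3, and assume $\eta_t\le1$. The iterates lie in a finite-dimensional space, because the data are finitely supported. Write

$$f_{t+1}=f_t-\eta_tF(f_t)+\eta_t(W_t+b_t),$$

where $W_t$ is a martingale difference and $\|b_t\|\le K\sqrt{V\eta_t}$ by (2).

Let $t^*$ be the first time at which $\|f_t\|>R_2+1$, and replace $W_t$ and $b_t$ by zero for $t\ge t^*$. Then $W_t$ is uniformly bounded. Define

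$$Z_0=0,\qquad Z_{t+1}=(1-\eta_t)Z_t+\eta_t(W_t+b_t).$$

Interpolate the points $f_t-Z_t$ linearly at the times $\tau_t$. For $t<t^*$, the resulting curve has derivative $-F(f_t)+Z_t$ on $(\tau_t,\tau_{t+1})$.

Because $F$ is Lipschitz, there is $\delta_3\in(0,1)$ with the following property. If all $\eta_t\le\delta_3$ and $\sup_{t\le T}\|Z_t\|\le\delta_3$, this curve is a $\delta_2$-solution of $-F$ up to step $\min(T,t^*)$. Proposition 3 then gives $\|f_t\|\le R_2+\delta_3$ up to that step, so the stopping time is not reached. Also, $|U(Z_{i,t})|\le2\sqrt n\,\delta_3\le\delta/4$ if $\delta_3$ is small. Hence $\mathcal E_T$ occurs.

It remains to bound $Z_t$. The contribution of the $b_t$ has norm at most $K\sqrt{V\sup_t\eta_t}$, which is below $\delta_3/2$ for small $\bar\eta$. Let $Z_t'$ be the contribution of the $W_t$.

For (a), put $\mathcal M_t=\sum_{k<t}\eta_kW_k$. Then

$$\mathcal M_{t+1}-Z'_{t+1}=(1-\eta_t)(\mathcal M_t-Z_t')+\eta_t\mathcal M_t,$$

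so $\sup_t\|Z_t'\|\le2\sup_t\|\mathcal M_t\|$. By Doob's inequality, this exceeds $\delta_3/2$ with probability at most $C\sum_t\eta_t^2$, which is at most $\delta$ for small $\bar\eta$.

For (b), we have $Z_t'=\sum_{k<t}\eta(1-\eta)^{t-1-k}W_k$, and the squared weights sum to at most $\eta$. Azuma's inequality in each coordinate gives $\mathbb P(\|Z_t'\|>\delta_3/2)\le Ce^{-1/(C\eta)}$. Sum over $t\le T$. ∎

## References

[1] A. Koppel, S. Paternain, C. Richard and A. Ribeiro, "Decentralized online learning with kernels," arXiv:1710.04062, 2017. Result numbers refer to this version.

[2] A. Koppel, G. Warnell, E. Stump and A. Ribeiro, "Parsimonious online learning with kernels via sparse projections in function space," arXiv:1612.04111, 2016.

[3] H. Pradhan, A. S. Bedi, A. Koppel and K. Rajawat, "Adaptive kernel learning in heterogeneous networks," arXiv:1908.00510, 2019.

[4] R. Anil et al., "Large scale distributed neural network training through online distillation," *ICLR*, 2018.

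[5] A. Afonin and S. P. Karimireddy, "Towards model agnostic federated learning using knowledge distillation," *ICLR*, 2022.

[6] A. Taya, T. Nishio, M. Morikura and K. Yamamoto, "Decentralized and model-free federated learning: Consensus-based distillation in function space," arXiv:2104.00352, 2021.

[7] L. Q. Fang et al., "Convergence theory of knowledge distillation in asynchronous P2P gossip learning network," arXiv:2609.01952, 2026.

[8] P. Xu, Y. Wang, X. Chen and Z. Tian, "COKE: Communication-censored decentralized kernel learning," arXiv:2001.10133, 2020.

[9] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," arXiv:2109.03973, 2021.

[10] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," *ICML*, 1995.

[11] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Automat. Control*, vol. 42, 1997.

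[12] W. G. Strang, "Eigenvalues of Jordan products," *Amer. Math. Monthly*, vol. 69, 1962.

[13] P. Poláčik, "Complicated dynamics in scalar semilinear parabolic equations in higher space dimension," *J. Differential Equations*, vol. 89, 1991.

[14] K. Funahashi and Y. Nakamura, "Approximation of dynamical systems by continuous time recurrent neural networks," *Neural Networks*, vol. 6, 1993.

[15] G. P. Andrade, R. Frongillo and G. Piliouras, "Learning in matrix games can be arbitrarily complex," *COLT*, 2021.

[16] T. A. Driscoll and B. Fornberg, "Interpolation in the limit of increasingly flat radial basis functions," *Comput. Math. Appl.*, vol. 43, 2002.

[17] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, 1993.
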